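# The Periods of Differentiable Order-Preserving and Sub-Homogeneous Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time Multi-Agent System (MAS) with differentiable, order-preserving and sub-homogeneous interaction rules has no nontrivial periodic orbit if every agent gives strictly positive weight to its own state. We determine exactly which periods become possible when at most $m$ of the $n$ agents are exempt from this requirement. Let $p=q_1\cdots q_r$ with primes $q_1\ge\dots\ge q_r$. Then $p$ occurs as the period of an orbit in the open positive orthant if and only if $q_j+\sum_{l<j}\lceil 2\sqrt{q_l-1}\,\rceil\le m$ for all $j$, and in that case the rules can be chosen $C^\infty$. The largest such period is computed for every $m$ and is of order $5^{m/4}$. For $m=n$ this is exponentially smaller than the sharp bound for continuous rules and exponentially larger than the known bound for real analytic rules. For rules that are differentiable on the closed orthant, we also determine the periods of all orbits, including those on the boundary.

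## 1 Introduction

Many networks of interacting agents evolve by rules that are order-preserving and sub-homogeneous. Such rules generalize multiplication by a non-negative matrix, and they are studied in nonlinear Perron-Frobenius theory [7]. Their bounded trajectories converge to periodic orbits [2]. Periodic orbits are therefore the only obstacle to the convergence of a bounded trajectory to an equilibrium.

Jiang [5] showed that type-K order-preservation removes this obstacle, and Lins [10] extended the result to general cones. Deplano, Franceschelli and Giua [4] gave a test that each agent can check separately. If the rules $f_i$ are differentiable, it is enough that $\partial f_i/\partial x_i>0$ for all $i$. In their work differentiability is a means of stating hypotheses on the Jacobian matrix. We ask what it implies by itself: *if the rules are differentiable, but some or all agents fail the test, with which periods can the network oscillate?*

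The answer is known for less regular rules, and there are strong bounds for more special ones. For continuous rules on the open orthant, the largest period is $\binom{n}{\lfloor n/2\rfloor}$. This was conjectured by Gunawardena and Sparrow, proved for homogeneous maps by Lemmens and Scheutzow [8], and extended to sub-homogeneous maps by Akian, Gaubert, Lemmens and Nussbaum [2]. On the closed orthant the largest period is of order $3^n/n$ [2], and Lemmens and Sparrow [9] found the exact set of periods.

For linear rules, the periods are the orders of permutations of $n$ letters. The same holds on the open orthant for homogeneous rules that are convex in logarithmic coordinates [1]. The work closest to ours is that of Lins [11]. It implies that for real analytic rules on the open orthant every period divides twice such an order, and so is $e^{O(\sqrt{n\log n})}$. That proof uses analytic continuation. To our knowledge, nothing better than the bounds for continuous rules was available for differentiable rules, or even for $C^\infty$ rules.

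This paper has three **main contributions**. First, we characterize the periods on the open orthant of differentiable, order-preserving and sub-homogeneous systems in which at most $m$ agents fail the test. The answer depends on $m$ but not on the size of the network, and it is the same for every regularity class from differentiable to $C^\infty$. Second, we compute the largest of these periods, which grows like $5^{m/4}$. Third, we characterize all periods of such systems when they are differentiable on the closed orthant. No restriction is placed on the interaction graph, and $m=n$ is the case with no condition on the diagonal of the Jacobian.

Section 2 fixes the notation and Section 3 states the three theorems. Section 4 proves the required lemmas and then the theorems, one at a time. Section 5 gives examples and Section 6 concludes.

## 2 Background

### 2.1 Multi-agent systems

Let $K$ be either the closed orthant $\mathbb R^n_{\ge0}$ or its interior $\mathbb R^n_+$, with $n\ge1$. Vectors are ordered componentwise, and $\mathbf 1$ is the vector of ones. A MAS with agents $1,\dots,n$ is a system
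$$x(k+1)=f(x(k)),\qquad f:K\to K .$$
The component $f_i$ is the interaction rule of agent $i$.

**Definition 1 (Admissible maps).** A map $f:K\to K$ is *admissible* if it is

1. order-preserving: $x\le y$ implies $f(x)\le f(y)$;
2. sub-homogeneous: $\alpha f(x)\le f(\alpha x)$ for $x\in K$ and $\alpha\in(0,1]$;
3. differentiable: for each $x\in K$ there is a matrix $J_f(x)$ such that $f(y)=f(x)+J_f(x)(y-x)+o(\|y-x\|)$ as $y\to x$ in $K$.

It is *homogeneous* if equality always holds in 2. ∎

The Jacobian $J_f$ is non-negative. It is not assumed to be continuous.

**Definition 2 (Damped agents).** Agent $i$ is *damped* if $\partial f_i/\partial x_i>0$ at every point of $K$. Otherwise it is *undamped*. ∎

For an admissible map, the Kamke-like condition of [4] says that all agents are damped. Every iterate of an admissible map is admissible. By the chain rule, an agent that is damped for $f$ is damped for every iterate of $f$.

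### 2.2 Periodic points

The *period* of a periodic point $x$ is the least $p\ge1$ with $f^p(x)=x$. The following result explains the role of these points.

**Lemma 3** ([2, Theorem 2.1]). Let $f:\mathbb R^n_{\ge0}\to\mathbb R^n_{\ge0}$ be continuous, order-preserving and sub-homogeneous. If the trajectory of $x$ is bounded, there is a periodic point $\xi$, of period $p$ say, such that $f^{kp}(x)\to\xi$ as $k\to\infty$. ∎

We write $L(m)$ for the largest order of a permutation of $m$ letters. Landau [6] proved that $\log L(m)\sim\sqrt{m\log m}$.

### 2.3 The cost of a period

For an integer $q\ge1$ put $c(q)=\lceil2\sqrt{q-1}\,\rceil$. Thus, for integers $s\ge0$,
$$c(q)\le s\iff q\le1+\lfloor s^2/4\rfloor. \tag{1}$$
The values of $c$ at $1,2,3,5,7,11$ are $0,2,3,4,5,7$.

**Definition 4 (Cost).** For $p=q_1\cdots q_r$ with primes $q_1\ge\dots\ge q_r$, let
$$\kappa(p)=\sum_{l=1}^r c(q_l),\qquad \nu(p)=\max_{1\le j\le r}\Big(q_j+\sum_{l<j}c(q_l)\Big),$$
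with $\kappa(1)=\nu(1)=0$. We call $\nu(p)$ the *cost* of $p$. ∎

## 3 Main results

The first theorem says that $\nu(p)$ is the number of undamped agents needed to sustain a positive oscillation of period $p$.

**Theorem 5 (Positive periods).** Let $0\le m\le n$ and $p\ge1$. There is an admissible map on $\mathbb R^n_+$ with at most $m$ undamped agents and a point of period $p$ if and only if $\nu(p)\le m$. In that case the map can be chosen homogeneous and $C^\infty$. ∎

In particular, a prime period $p$ requires $p$ undamped agents. With continuous rules about $\log_2p$ agents suffice. Composite periods can be much cheaper, as the next theorem shows.

**Theorem 6 (Largest period).** Let $M(m)=\max\{p:\nu(p)\le m\}$. Then $M(0)=M(1)=1$, $M(4)=4$, and for every $k\ge0$
$$M(4k+2)=2\cdot5^k,\quad M(4k+3)=3\cdot5^k,\quad M(4k+5)=6\cdot5^k,\quad M(4k+8)=21\cdot5^k .$$
Hence $0.8\cdot5^{m/4}\le M(m)\le0.9\cdot5^{m/4}$ for all $m\ge2$. ∎

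The table compares the largest periods on $\mathbb R^n_+$ when no agent is required to be damped.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| continuous | 2 | 3 | 6 | 10 | 20 | 35 | 70 | 126 | 252 | 462 | 924 |
| differentiable or $C^\infty$ | 2 | 3 | 4 | 6 | 10 | 15 | 21 | 30 | 50 | 75 | 105 |
| linear | 2 | 3 | 4 | 6 | 6 | 12 | 15 | 20 | 30 | 30 | 60 |

On the closed orthant, which is the setting of [4], the set of agents with zero state can also oscillate. Below, the least common multiple of an empty list is $1$.

**Theorem 7 (Periods on the closed orthant).** Let $0\le m\le n$ and $p\ge1$. There is an admissible map on $\mathbb R^n_{\ge0}$ with at most $m$ undamped agents and a point of period $p$ if and only if there are integers $z\ge0$, $\ell_1,\dots,\ell_z\ge2$ and $p'\ge1$ such that
$$\ell_1+\dots+\ell_z\le m,\qquad \nu(p')\le m-z,\qquad p\ \text{ divides }\ p'\operatorname{lcm}(\ell_1,\dots,\ell_z). \tag{2}$$
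In that case the map can be chosen $C^\infty$ up to the boundary. As $m\to\infty$, the largest such $p$ is $5^{m/4}\exp\big((1+o(1))\sqrt{m\log m}\,\big)$. ∎

**Remark 8.** By Lemma 3, every bounded trajectory of a MAS as in Theorem 7 converges to an orbit whose period satisfies (2). If there is an equilibrium $\bar x\in\mathbb R^n_+$, then all trajectories are bounded, since $f(\lambda\bar x)\le\lambda\bar x$ for $\lambda\ge1$. For $m\le1$, condition (2) forces $p=1$. The stability theorem of [4] is thus the case $m=0$. ∎

## 4 Proof of main results

Two tools give the necessity part of Theorem 5. The first shows that a differentiable map permutes certain graphs attached to its periodic orbits. The second is an inequality for coverings of a cyclic group, which we use to count these graphs.

### 4.1 Tight arcs

Let $f$ be admissible on $\mathbb R^n_+$, and let $g=\log\circ f\circ\exp$, with $\log$ and $\exp$ taken componentwise. The map $g:\mathbb R^n\to\mathbb R^n$ has the same periods as $f$. It is differentiable and order-preserving, and $g(x+s\mathbf1)\le g(x)+s\mathbf1$ for $s\ge0$. Hence $J_g$ is non-negative with row sums at most $1$. If agent $i$ is damped, the $i$-th diagonal entry of $J_g$ is positive everywhere.

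Put $\tau(v)=\max\{0,v_1,\dots,v_n\}$. The next lemma is standard; see [2, Section 3].

**Lemma 9.** For all $x,y$ we have $\tau(g(y)-g(x))\le\tau(y-x)$, with equality if $x$ and $y$ are periodic. If $x\ne y$ lie on the same periodic orbit, then $\tau(y-x)>0$.

**Proof.** Applying $g$ to $y\le x+\tau(y-x)\mathbf1$ gives the inequality. For periodic points, the sequence $\tau(g^k(y)-g^k(x))$ is non-increasing and periodic, hence constant. Finally, if $y=g^h(x)\le x$ and $g^p(x)=x$, then $x=g^{ph}(x)\le g^h(x)\le x$, so $y=x$. □

Since $\|v\|_\infty=\max\{\tau(v),\tau(-v)\}$, the first assertion also holds for the sup-norm.

Let $X$ be a finite union of periodic orbits of $g$. An *arc* is an ordered pair of points of $X$. The map $g$ permutes $X$, so it acts on sets of arcs.

**Definition 10 (Frames and blocks).** An arc $(x,y)$ is *tight for agent $i$* if
$$y_i-x_i=\tau(y-x)>0 .$$
Agent $i$ *carries* a set of arcs if all of them are tight for $i$. A *frame* of $X$ is a nonempty set of arcs that is connected as an undirected graph and is carried by some agent. Its *vertices* are the ends of its arcs. A *block* of $X$ is a frame that is maximal under inclusion. ∎

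The next lemma is where differentiability enters.

**Lemma 11.** Let $\Gamma$ be a nonempty connected set of arcs such that agent $i$ carries $g\Gamma$. Then $\nabla g_i$ takes the same value $\gamma$ at all vertices of $\Gamma$. Moreover $\sum_j\gamma_j=1$, and every agent $j$ with $\gamma_j>0$ carries $\Gamma$.

**Proof.** Let $(x,y)\in\Gamma$ and $d=\tau(y-x)$. By Lemma 9, $g_i(y)-g_i(x)=d>0$, and
$$g_i(y+v)-g_i(x+v)\le d\qquad\text{for all }v\in\mathbb R^n .$$
The left side has a maximum at $v=0$, so $\nabla g_i(x)=\nabla g_i(y)$. Since $\Gamma$ is connected, the first assertion follows.

For $s\in[0,1]$, Lemma 9 also gives
$$g_i(x+s(y-x))\ge g_i(y)-(1-s)d=g_i(x)+sd .$$
Hence $\sum_j\gamma_j(y_j-x_j)\ge d$. But $\gamma\ge0$, $\sum_j\gamma_j\le1$ and $y_j-x_j\le d$ for all $j$. Therefore $\sum_j\gamma_j=1$, and $y_j-x_j=d$ whenever $\gamma_j>0$. □

**Lemma 12.**

(i) The map $g$ permutes the blocks of $X$.

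(ii) Two distinct blocks with a common vertex are not carried by the same agent.

(iii) Let $\Gamma$ be a block carried by a damped agent. Then no arc of $\Gamma$ has both ends on the same orbit. If $g^k$ fixes a vertex of $\Gamma$, then $g^k\Gamma=\Gamma$.

**Proof.** (i) By Lemma 11, the inverse of $g|_X$ maps frames to frames. Since $g|_X$ has finite order, so does $g$. Both preserve inclusion.

(ii) Otherwise their union would be a frame, contradicting maximality.

(iii) Let the damped agent $i$ carry $\Gamma$. Apply Lemma 11 to $g^{-1}\Gamma$. Since $\gamma_i>0$, agent $i$ carries $g^{-1}\Gamma$. By repetition it carries $g^k\Gamma$ for every $k$. The second assertion now follows from (i) and (ii). If $(x,g^h(x))\in\Gamma$, then the $i$-th coordinate of $g^{kh}(x)$ is strictly increasing in $k$, which contradicts periodicity. □

### 4.2 Coverings of a cyclic group

**Lemma 13.** The function $c$ is non-decreasing and has the following properties.

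(i) $c(1+a+b)\le c(1+a)+c(1+b)$ for integers $a,b\ge0$.

(ii) $c(a)+c(b)\le c(ab)$ for integers $a,b\ge1$.

(iii) For $q\ge2$, the difference $q-c(q)$ is non-negative and non-decreasing.

**Proof.** Part (i) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. Part (iii) follows from $c(2)=2$ and $2\sqrt q-2\sqrt{q-1}<1$ for $q\ge2$.

For (ii) we may assume $a,b\ge2$. Put $s=c(a)-1$ and $t=c(b)-1$. By (1), $a\ge2+\lfloor s^2/4\rfloor$, so $4a\ge s^2+7$. Likewise $4b\ge t^2+7$. Hence
$$
\begin{aligned}
16(ab-1)-4(s+t+1)^2&\ge(s^2+7)(t^2+7)-16-4(s+t+1)^2\\
&=(st-4)^2+3\big(s-\tfrac43\big)^2+3\big(t-\tfrac43\big)^2+\tfrac73>0 .
\end{aligned}
$$
Thus $2\sqrt{ab-1}>s+t+1$, which gives $c(ab)\ge s+t+2$. □

The proof of the next lemma combines the polynomial method of Alon and Füredi [3] with interpolation by standard monomials.

**Lemma 14.** Suppose that $\mathbb Z_p\setminus\{0\}=A_1\cup\dots\cup A_w$, where each $A_t$ is a union of $e_t$ cosets of a subgroup $H_t$. Then
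$$\sum_{t=1}^w c(1+e_t)\ge\kappa(p).$$

**Proof.** Write $p=q_1\cdots q_r$ as a product of primes. For $h\in\mathbb Z_p$ and each maximal prime power $q^\alpha$ dividing $p$, list the $\alpha$ digits of $h\bmod q^\alpha$ in base $q$. This identifies $\mathbb Z_p$ with the grid
$$\Omega=\prod_{l=1}^r\{0,\dots,q_l-1\}\subset\mathbb R^r,$$
and sends $0$ to the origin. Specifying a coset of $H_t$ means specifying a residue modulo the index of $H_t$. This is the same as specifying the digits in a certain set $I_t$ of positions. So $A_t$ is the preimage of a set $B_t\subset\mathbb R^{I_t}\setminus\{0\}$ with $e_t$ points.

Order the monomials in the variables $(y_l)_{l\in I_t}$ by degree, and then lexicographically. Call a monomial *standard* if its restriction to $B_t\cup\{0\}$ is not a linear combination of restrictions of earlier monomials. The standard monomials form a basis of the functions on $B_t\cup\{0\}$, so there are $1+e_t$ of them. A multiple of a non-standard monomial is non-standard. Hence all divisors of a standard monomial $y^\mu$ are standard, and
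$$\prod_l(1+\mu_l)\le1+e_t. \tag{3}$$

Let $F_t$ be the combination of standard monomials that equals $1$ at the origin and vanishes on $B_t$. On $\Omega$, the polynomial $F=\prod_tF_t$ is the indicator function of the origin. If $\Delta_l$ is the forward difference in $y_l$, it follows that
$$(\Delta_1^{q_1-1}\cdots\Delta_r^{q_r-1}F)(0)=\pm1 .$$
This operator annihilates every monomial in which some $y_l$ has exponent less than $q_l-1$. We can therefore choose a monomial $y^{\mu_t}$ from each $F_t$ so that $\sum_t\mu_{t,l}\ge q_l-1$ for all $l$. By Lemma 13(i), Lemma 13(ii) and (3),
$$\kappa(p)=\sum_lc(q_l)\le\sum_t\sum_lc(1+\mu_{t,l})\le\sum_tc\Big(\prod_l(1+\mu_{t,l})\Big)\le\sum_tc(1+e_t).\qquad\square$$

### 4.3 Proof of Theorem 5

We first count the blocks of a single orbit. The proof exchanges two consecutive tight steps. This device comes from the study of additive chains in periodic orbits [8, 12].

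**Lemma 15.** Let $X$ be the orbit under $g$ of a point $u$ of period $p$.

(i) If a block $\Gamma$ of $X$ has an arc joining $u$ and $g^a(u)$, in either direction, then $g^a\Gamma\ne\Gamma$.

(ii) At least $\kappa(p)$ blocks of $X$ have $u$ as a vertex.

**Proof.** Identify $a\in\mathbb Z_p$ with $g^a(u)$, so that $g$ acts by translation. By Lemma 9, the number $d(h)=\tau(g^{a+h}(u)-g^a(u))$ does not depend on $a$, and it is positive for $h\ne0$.

Let $\Gamma$ be a block with vertex set $W$ and stabilizer $H\le\mathbb Z_p$. Let agent $i$ carry $\Gamma$, and let $\phi(a)$ be the $i$-th coordinate of $g^a(u)$. Then $\phi(b)-\phi(a)\le d(b-a)$ for all $a,b$, with equality if $(a,b)\in\Gamma$.

Fix $k\in H$. The function $a\mapsto\phi(a+k)-\phi(a)$ has equal values at the two ends of each arc of $\Gamma$, so it is constant on $W$. Its sum over $W$ is zero, because $W+k=W$. Thus $\phi$ is constant on each coset of $H$ contained in $W$. Since $\phi$ increases strictly along the arcs of $\Gamma$, no such arc joins two points of the same coset. This proves (i). It also shows that the set
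$$A=\{b-a:(a,b)\in\Gamma\}+H$$
does not contain $0$.

Suppose that $W$ consists of $s$ cosets of $H$, and $A$ of $e$ cosets. We claim that
$$e\le\lfloor s^2/4\rfloor. \tag{4}$$
For each coset in $A$, choose an arc $(a,b)\in\Gamma$ with $b-a$ in that coset and with $\phi(a)$ as small as possible. The chosen arcs project to $e$ distinct arcs on the $s$ vertices of $W/H$.

Suppose that the head of one projected arc is the tail of another. After translating the first chosen arc by an element of $H$, we obtain $(a_0,a_1),(a_1,a_2)\in\Gamma$, where $(a_1,a_2)$ is a chosen arc. Put $b=a_0+a_2-a_1$. Then
$$\phi(a_2)-\phi(a_0)=d(a_2-a_1)+d(a_1-a_0)=d(b-a_0)+d(a_2-b).$$
This forces equality in $\phi(b)-\phi(a_0)\le d(b-a_0)$ and in $\phi(a_2)-\phi(b)\le d(a_2-b)$. So $(a_0,b)$ is tight for $i$, and it belongs to $\Gamma$ by maximality. But $b-a_0=a_2-a_1$ and $\phi(a_0)<\phi(a_1)$, which contradicts the choice of $(a_1,a_2)$. Hence the heads and the tails of the projected arcs form disjoint sets, and (4) follows.

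Now take one block $\Gamma_t$ from each translation class, with associated data $A_t,s_t,e_t$. For $h\ne0$, the arc $(0,h)$ is tight for some agent and so lies in a block. Therefore the union of the sets $A_t$ is $\mathbb Z_p\setminus\{0\}$. Exactly $s_t$ distinct translates of $\Gamma_t$ have $0$ as a vertex, and they are blocks by Lemma 12(i). By (1), (4) and Lemma 14, the number of blocks at $0$ is
$$\sum_ts_t\ge\sum_tc(1+e_t)\ge\kappa(p).\qquad\square$$

Lemmas 12 and 15 already give $m\ge\kappa(p)$. To obtain the exact cost, we count blocks at an auxiliary point of smaller period.

**Lemma 16.** Let $f$ be admissible on $\mathbb R^n_+$, with at most $m$ undamped agents and a point of period $p>1$. If $q_*$ is the least prime factor of $p$, then
$$m\ge\kappa(p)+q_*-c(q_*).$$

**Proof.** Let $x$ have period $p$ under $g$.

*Step 1: the auxiliary point.* For each prime $q$ dividing $p$, let $Y_q$ be the orbit of $x$ under $g^{p/q}$, and let $D_q>0$ be its diameter in the sup-norm. Choose a prime $q'$ that minimizes $D_q$, and put $D=D_{q'}$. The set
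$$\{u\in\mathbb R^n:\|u-y\|_\infty\le D/2\ \text{ for all }y\in Y_{q'}\}$$
is a nonempty compact box. By Lemma 9, $g^{p/q'}$ maps it into itself. By Brouwer's theorem, it contains a fixed point $u$ of $g^{p/q'}$.

Let $U$ be the orbit of $u$ under $g$, and let $X$ be the union of $U$ and the orbit of $x$. The group $\mathbb Z_p$ acts on $X$ through the powers of $g$. Let $S$ be the stabilizer of $u$, and let $k=|S|>1$. Then $u$ has period $p/k$, the group $S$ fixes $U$ pointwise, and
$$\|g^a(x)-u\|_\infty=\|x-u\|_\infty\le D/2\qquad\text{for }a\in S. \tag{5}$$
Let $\mathcal B$ be the set of blocks of $X$ that have $u$ as a vertex. By Lemma 12(i), $S$ acts on $\mathcal B$.

*Step 2: this action is faithful.* Otherwise some subgroup of $S$ of prime order $q$ acts trivially on $\mathcal B$. The orbit of $x$ under this subgroup is $Y_q$. Choose $y,y'\in Y_q$ and $i$ with $y'_i-y_i=D_q\ge D$. By (5),
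$$u_i-y_i=y_i'-u_i=D/2,$$
and both $(y,u)$ and $(u,y')$ are tight for $i$. These two arcs lie in some $\Gamma\in\mathcal B$. The subgroup preserves $\Gamma$, fixes $u$, and has an element sending $y'$ to $y$. Hence $(u,y)\in\Gamma$. This is impossible, since no agent carries both $(y,u)$ and $(u,y)$.

Let $\Lambda$ be the set of integers $\lambda\ge2$ that occur as sizes of $S$-orbits in $\mathcal B$. Since $S$ is cyclic and acts faithfully, $k=\operatorname{lcm}\Lambda$. In particular, $k$ divides $\prod_{\lambda\in\Lambda}\lambda$. Each $\lambda$ is at least the sum of its prime factors, counted with multiplicity. So $\sum_{\lambda\in\Lambda}\lambda$ is at least the corresponding sum for $k$. By Lemma 13(iii),
$$\sum_{\lambda\in\Lambda}\lambda\ge\kappa(k)+q_*-c(q_*). \tag{6}$$

*Step 3: anchored blocks.* Call $\Gamma\in\mathcal B$ *anchored* if it contains a block of $U$ that has $u$ as a vertex. By Lemma 12(ii), applied to $U$, this block of $U$ is unique. Denote it by $\Gamma^\circ$.

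Since $S$ fixes $U$ pointwise, all members of the $S$-orbit of an anchored block are anchored, with the same $\Gamma^\circ$. Every block of $U$ at $u$ is contained in some member of $\mathcal B$. So Lemma 15(ii) shows that the number $N$ of anchored $S$-orbits satisfies
$$N\ge\kappa(p/k). \tag{7}$$

Moreover, each size that occurs among anchored orbits occurs at least twice. To see this, let $\Gamma$ be anchored, and let $g^a(u)$ be joined to $u$ by an arc of $\Gamma^\circ$. Then $g^{-a}\Gamma$ belongs to $\mathcal B$ and is anchored. By Lemma 15(i),
$$(g^{-a}\Gamma)^\circ=g^{-a}\Gamma^\circ\ne\Gamma^\circ .$$
So $\Gamma$ and $g^{-a}\Gamma$ lie in different $S$-orbits. These orbits have the same size because $\mathbb Z_p$ is commutative.

*Step 4: counting.* Let $\mathcal B'$ consist of the blocks in $\mathcal B$ that are anchored or are not fixed by $S$. An anchored orbit of size $\lambda$ contributes $\lambda-1$ to $|\mathcal B'|-N$. Any other orbit of size $\lambda\ge2$ contributes $\lambda$. Since $2(\lambda-1)\ge\lambda$ for $\lambda\ge2$, Step 3 gives
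$$|\mathcal B'|\ge N+\sum_{\lambda\in\Lambda}\lambda .$$
By Lemma 12(iii), no damped agent carries a member of $\mathcal B'$. By Lemma 12(ii), no agent carries two members. Therefore $m\ge|\mathcal B'|$. The lemma follows from (6), (7) and $\kappa(p)=\kappa(p/k)+\kappa(k)$. □

For sufficiency we build a counter with one digit for each prime factor of $p$. A digit with $q$ values needs $q$ available agents, but occupies at most $c(q)$ of them at any one time. The others remain available for later digits.

**Lemma 17.** Let $d\ge\max\{1,\nu(p)\}$. There are an order-preserving map $h:\mathbb R^d\to\mathbb R^d$, an orbit $\mathcal O\subset[-1,1]^d$ of $h$ with period $p$, and $\eta\in(0,1/4]$, such that:

- $h(y+s\mathbf1)=h(y)+s\mathbf1$ for all $y\in\mathbb R^d$ and $s\in\mathbb R$;
- $h$ is affine on the sup-norm ball of radius $\eta$ about each point of $\mathcal O$.

**Proof.** For $p=1$ take the identity. Otherwise write $p=q_1\cdots q_r$ with primes $q_1\ge\dots\ge q_r$. Put $\operatorname{top}(v)=\max_iv_i$.

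*Step 1: the digits.* Fix $j$, and let $\alpha=\lceil c(q_j)/2\rceil$ and $\beta=\lfloor c(q_j)/2\rfloor$. By (1) and Lemma 13(iii), $1\le\beta\le q_j-1\le\alpha\beta$. So $\{1,\dots,q_j-1\}$ is a union of at most $\alpha$ possibly overlapping intervals of $\beta$ consecutive integers. Let $P_j$ be the set of their left endpoints, and let $N_j=\{0,-1,\dots,1-\beta\}$. In $\mathbb Z_{q_j}$ we then have
$$P_j-N_j=\mathbb Z_{q_j}\setminus\{0\},\qquad |P_j|+|N_j|\le c(q_j). \tag{8}$$
In particular, $P_j$ and $N_j$ are disjoint.

Consider words $a=(a_1,\dots,a_r)$ with $a_j\in\mathbb Z_{q_j}$. Let $a^+$ be obtained by adding $1$ to $a_1$, carrying to the right, and discarding any final carry. This permutes the $p$ words in a single cycle. The operation $w\mapsto w^+$ is also a well-defined bijection on prefixes of each length. For $w=(a_1,\dots,a_{j-1})$, we have $a_j^+=a_j+\chi(w)$, where the carry $\chi(w)\in\{0,1\}$ depends only on $w$.

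*Step 2: the orbit.* We assign the coordinates of a point $\xi(a)\in\mathbb R^d$ in $r$ stages. Before stage $j$, the set of unassigned coordinates depends only on $w=(a_1,\dots,a_{j-1})$, and its size is at least
$$d-\sum_{l<j}c(q_l)\ge q_j .$$
Fix an injection $\iota_w$ from $\mathbb Z_{q_j}$ into this set. At stage $j$, assign $2^{-j}$ to the coordinates in $\iota_w(a_j+P_j)$, and $-2^{-j}$ to those in $\iota_w(a_j+N_j)$. Coordinates still unassigned after stage $r$ are set to $0$.

Suppose that $a$ and $b$ have a common prefix $w$ of length $j-1$, and that $a_j\ne b_j$. The coordinates assigned before stage $j$ agree, and all others have modulus at most $2^{-j}$. Hence $\xi_i(b)-\xi_i(a)\le2^{1-j}$, with equality exactly when
$$i\in\iota_w\big((b_j+P_j)\cap(a_j+N_j)\big). \tag{9}$$
This set is nonempty by (8). The words $a^+$ and $b^+$ also first differ in position $j$. Therefore
$$\operatorname{top}(\xi(b)-\xi(a))=\operatorname{top}(\xi(b^+)-\xi(a^+))=2^{1-j}. \tag{10}$$

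*Step 3: the map near the orbit.* Define an index $\sigma(a,i)$ as follows. If coordinate $i$ of $\xi(a^+)$ is assigned at stage $j$, write $i=\iota_{w^+}(k)$ with $w=(a_1,\dots,a_{j-1})$, and put $\sigma(a,i)=\iota_w(k-\chi(w))$. If it is assigned at no stage, put $\sigma(a,i)=1$.

Let $\eta=2^{-r-2}$. By (10), the closed balls of radius $\eta$ about the points $\xi(a)$ are disjoint. On their union $Y$, define
$$h_i(\xi(a)+v)=\xi_i(a^+)+v_{\sigma(a,i)},\qquad\|v\|_\infty\le\eta .$$
We claim that
$$h_i(y)-h_i(x)\le\operatorname{top}(y-x)\qquad\text{for all }x,y\in Y. \tag{11}$$
Write $x=\xi(a)+v$ and $y=\xi(b)+v'$. If $a=b$, the claim is immediate. Otherwise let $j$ and $w$ be as in (9). There are two cases.

- Suppose that $\xi_i(b^+)-\xi_i(a^+)=2^{1-j}$. Then $i=\iota_{w^+}(k)$ for some $k\in(b_j^++P_j)\cap(a_j^++N_j)$. So $\sigma(a,i)$ and $\sigma(b,i)$ both equal $\sigma=\iota_w(k-\chi(w))$, and this index lies in the set in (9). Hence $h_i(y)-h_i(x)=y_\sigma-x_\sigma$.
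- Suppose that $\xi_i(b^+)-\xi_i(a^+)<2^{1-j}$. Both sides are multiples of $2^{-r}=4\eta$. Hence $h_i(y)-h_i(x)\le2^{1-j}-2\eta\le\operatorname{top}(y-x)$, by (10).

*Step 4: extension.* As in McShane's extension theorem [13], set
$$h_i(y)=\min_{x\in Y}\big(h_i(x)+\operatorname{top}(y-x)\big),\qquad y\in\mathbb R^d .$$
By (11), this agrees with the earlier definition on $Y$. It is order-preserving and commutes with the addition of multiples of $\mathbf1$. Since $h(\xi(a))=\xi(a^+)$, the points $\xi(a)$ form the required orbit. □

We can now prove that the periods on $\mathbb R^n_+$ with at most $m$ undamped agents are the integers of cost at most $m$.

**Proof of Theorem 5.** *Necessity.* The case $p=1$ is trivial. Let $x$ have period $p=q_1\cdots q_r$, with primes $q_1\ge\dots\ge q_r$, and put $p_j=q_1\cdots q_j$. The map $f^{p/p_j}$ is admissible and has at most $m$ undamped agents. The point $x$ has period $p_j$ under it. Lemma 16 gives
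$$m\ge\kappa(p_j)+q_j-c(q_j)=q_j+\sum_{l<j}c(q_l).$$
This holds for every $j$, so $\nu(p)\le m$.

*Sufficiency.* For $p=1$ take the identity. Otherwise apply Lemma 17 with $d=m$. Let $\rho$ be an even $C^\infty$ probability density supported in $[-\eta,\eta]^m$, and put
$$g(y)=\int h(y+v)\rho(v)\,dv .$$
This map is $C^\infty$, is order-preserving, and commutes with the addition of multiples of $\mathbf1$. It equals $h$ on $\mathcal O$, because $h$ is affine on the relevant balls and $\rho$ has mean zero. So $\exp\circ g\circ\log$ is a homogeneous, admissible $C^\infty$ map on $\mathbb R^m_+$ with a point of period $p$. Finally, add $n-m$ damped agents with rules $f_i(x)=x_i$. □

### 4.4 Proof of Theorem 6

We must maximize $p$ subject to $\nu(p)\le m$.

**Proof of Theorem 6.** Since $\nu(p)\ge2$ for $p>1$, we have $M(0)=M(1)=1$. Definition 4 gives $\nu(4)=4$ and
$$\nu(2\cdot5^k)=4k+2,\quad\nu(3\cdot5^k)=4k+3,\quad\nu(6\cdot5^k)=4k+5,\quad\nu(21\cdot5^k)=4k+8 .$$
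So the stated values are lower bounds for $M(m)$. For $m\ge2$, each of them lies between $0.8\cdot5^{m/4}$ and $0.9\cdot5^{m/4}$.

Let $m\ge2$ and $p=M(m)=q_1\cdots q_r$, with the primes in decreasing order. By Lemma 13(iii), the inequality $\kappa(p)+q_r-c(q_r)\le m$ gives $\kappa(p)\le m$, with strict inequality if $q_r\ge5$. Put $\theta(q)=q\,5^{-c(q)/4}$. Then
$$0.8\le p\,5^{-m/4}=5^{-(m-\kappa(p))/4}\prod_l\theta(q_l). \tag{12}$$
We have
$$\theta(2)=0.894\ldots,\qquad\theta(3)=0.897\ldots,\qquad\theta(5)=1,\qquad\theta(7)=0.936\ldots$$
For $q\ge11$, put $s=c(q)\ge7$. Then $\theta(q)\le(1+s^2/4)5^{-s/4}<0.8$, since the middle expression is decreasing for $s\ge7$ and equals $0.792\ldots$ at $s=7$.

Because $5^{-1/4}<0.8$, inequality (12) forces $\kappa(p)=m$. So $p$ is divisible by $2$ or $3$. The same inequality excludes prime factors larger than $7$. Since $\theta(3)\theta(7)^2<0.8$, it allows at most two prime factors different from $5$, counted with multiplicity. Thus $p=5^kp_0$, where
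$$p_0=2,\ 3,\ 4,\ 6,\ 9,\ 14,\ 21\qquad\text{and}\qquad m-4k=2,\ 3,\ 4,\ 5,\ 6,\ 7,\ 8,$$
respectively. The choices $p_0=9$ and $p_0=14$ are beaten by the lower bounds $10\cdot5^k$ and $15\cdot5^k$. For $k\ge1$, the choice $p_0=4$ is beaten by $21\cdot5^{k-1}$. The remaining choices are the stated values. □

### 4.5 Proof of Theorem 7

Differentiability at the origin makes the zero pattern of the state evolve as it would under an affine map.

**Lemma 18.** Let $f$ be admissible on $\mathbb R^n_{\ge0}$, and let $A=J_f(0)$. Then $f_i(x)=0$ if and only if $f_i(0)=0$ and $(Ax)_i=0$.

**Proof.** If $f_i(0)>0$, then $f_i(x)>0$ by order-preservation. Suppose that $f_i(0)=0$. For $\alpha\in(0,1]$ we have
$$f_i(\alpha x)\le f_i(x)\le f_i(\alpha x)/\alpha,$$
and the right side tends to $(Ax)_i$ as $\alpha\to0$. If $(Ax)_i=0$, the second inequality gives $f_i(x)=0$. If $(Ax)_i>0$, the first gives $f_i(x)>0$. □

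It remains to show that (2) describes the periods on $\mathbb R^n_{\ge0}$, and to estimate the largest one.

**Proof of Theorem 7.** *Necessity.* Let $x(k)$, $k\in\mathbb Z_p$, be a trajectory of period $p$, and let $T_i=\{k\in\mathbb Z_p:x_i(k)=0\}$. Let $W$ be the set of agents for which $T_i$ is neither empty nor all of $\mathbb Z_p$. For $i,j\in W$, draw an edge $i\to j$ if $A_{ij}>0$.

For $i\in W$, Lemma 18 shows that $T_i$ is the intersection of the sets $T_j+1$ over all $j$ with $A_{ij}>0$. None of these sets is empty, and those equal to $\mathbb Z_p$ can be dropped. So
$$T_i=\bigcap_{j\in W:\ i\to j}(T_j+1). \tag{13}$$

Consider a directed cycle of length $\lambda$ in this graph. By (13), $T_i\subseteq T_j+1$ along each of its edges. Comparing cardinalities around the cycle shows that these inclusions are equalities. Thus the sets $T_i$ on the cycle are invariant under translation by $\lambda$, and they run through all translates of any one of them. In particular they cover $\mathbb Z_p$, and $\lambda\ge2$. So the graph has no self-loops, and all agents in $W$ are undamped.

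Choose a maximal family of vertex-disjoint cycles. Let their lengths be $\ell_1,\dots,\ell_z$, and let $\ell$ be their least common multiple. Then $\ell_1+\dots+\ell_z\le|W|\le m$. Every cycle meets a chosen one, so $T_i+\ell=T_i$ whenever $i$ lies on a cycle.

The same equality holds for all $i\in W$. Indeed, by (13), an agent that violates it has an out-neighbor that violates it, and following such neighbors would lead to a cycle. Hence $x(0)$ and $x(\ell)$ have the same set $I$ of positive coordinates.

Let $p'$ be the period of $x(0)$ under $f^\ell$. Then $p$ divides $\ell p'$. If $I$ is empty, then $p'=1$ and (2) holds. Otherwise, by Lemma 18, $f^\ell$ maps the set of vectors with support $I$ into itself. Its restriction is an admissible map on $\mathbb R_+^{|I|}$. Each chosen cycle contains an undamped agent whose state is zero at time $0$. So the restriction has at most $m-z$ undamped agents, and Theorem 5 gives $\nu(p')\le m-z$.

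*Sufficiency.* The case $m=0$ is trivial. Assume (2) with $m\ge1$, and let $\ell=\operatorname{lcm}(\ell_1,\dots,\ell_z)$. It is enough to construct a smooth admissible map on $\mathbb R^m_{\ge0}$ with a point of period $\ell p'$. A suitable iterate then has a point of period $p$, and we can add $n-m$ agents with rules $f_i(x)=x_i$. As in the continuous constructions of [2, 9], we use minima and maxima to detect the zero pattern.

Let $\pi$ be a permutation of $\{1,\dots,m\}$ whose nontrivial cycles have lengths $\ell_1,\dots,\ell_z$. Let $Z_0$ consist of one element from each of these cycles. Put $Z_k=\pi^k(Z_0)$, and let $I_k$ be its complement. The sets $Z_0,\dots,Z_{\ell-1}$ are distinct and have the same size, and $Z_\ell=Z_0$.

Apply Lemma 17 to $p'$ with $d=m-z\ge1$, obtaining $h$, $\mathcal O$ and $\eta$. Identify each $\mathbb R^{I_k}$ with $\mathbb R^d$ by listing the coordinates in increasing order. Let $h^{(k)}:\mathbb R^{I_k}\to\mathbb R^{I_{k+1}}$ be the identity for $0\le k<\ell-1$, and let it be $h$ for $k=\ell-1$. For $y\in[-\infty,\infty)^m$, put $\hat y_j=\max\{y_j,-5\}$ and
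$$
\begin{aligned}
\Phi_i(y)&=\max_{0\le k<\ell:\ i\in I_{k+1}}\ \min\Big\{h_i^{(k)}(\hat y|_{I_k}),\ 3+\min_{j\in I_k}\hat y_j\Big\},\\
G_i(y)&=\min\{y_{\pi^{-1}(i)}+3,\ \Phi_i(y)\}.
\end{aligned}
$$
The maximum is over a nonempty set, because every $\ell_j\ge2$. The function $\Phi_i$ is bounded below. With $\rho$ as in the proof of Theorem 5, define
$$f_i(x)=\exp\int G_i(\log x+v)\rho(v)\,dv,$$
where $\log0=-\infty$ and $\exp(-\infty)=0$. The map $G$ is order-preserving, and $G(y-s\mathbf1)\ge G(y)-s\mathbf1$ for $s\ge0$. So $f$ is order-preserving and sub-homogeneous.

To check smoothness, fix a point whose zero coordinates form the set $Z$, and let $x$ be near it. For $v$ in the support of $\rho$, the value $\Phi_i(\log x+v)$ does not depend on the coordinates $x_j$ with $j\in Z$. If $\pi^{-1}(i)\in Z$, then $f_i(x)=e^3x_{\pi^{-1}(i)}$, because $\Phi_i$ is bounded below. Otherwise $f_i$ depends only on the coordinates outside $Z$, and it is the exponential of a mollified function of their logarithms. In both cases $f_i$ is $C^\infty$ up to the boundary.

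Now suppose that $y=-\infty$ on $Z_k$ and $y|_{I_k}\in\mathcal O$, and let $\|v\|_\infty\le\eta$. For $i\in Z_{k+1}$, we have $G_i(y+v)=-\infty$. For $i\in I_{k+1}$, the terms in the definition of $G_i(y+v)$ compare as follows.

- The value $h_i^{(k)}((y+v)|_{I_k})$ lies in $[-5/4,5/4]$.
- For $j\in I_k$, and in particular for $j=\pi^{-1}(i)$, we have $3+y_j+v_j\ge7/4$.
- Every term of $\Phi_i$ with index $k'\ne k$ is at most $-2$, because $I_{k'}$ meets $Z_k$.

Hence $G_i(y+v)=h_i^{(k)}((y+v)|_{I_k})$, which is affine in $v$. So $\log f(\exp y)$ equals $-\infty$ on $Z_{k+1}$ and equals $h^{(k)}(y|_{I_k})$ on $I_{k+1}$.

Starting from $k=0$, the zero pattern therefore returns exactly at the multiples of $\ell$. At each return, the logarithms of the positive coordinates have advanced one step along $\mathcal O$. The period is $\ell p'$.

*The largest period.* Condition (2) gives $p\le L(m)M(m)$. Conversely, a permutation of order $L(m)$ can be chosen with nontrivial cycles of distinct lengths. Their number $z$ is then at most $\sqrt{2m}$, and $p=L(m)M(m-z)$ satisfies (2). By Theorem 6, the largest period is $5^{m/4}L(m)e^{O(\sqrt m)}$. Landau's estimate completes the proof. □

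## 5 Examples

**Example 19.** With six agents, Theorem 5 gives exactly the positive periods
$$1,\ 2,\ 3,\ 4,\ 5,\ 6,\ 8,\ 9,\ 10 .$$
The last three are impossible for linear rules. In logarithmic coordinates and after rescaling, the orbit of period $10$ in Lemma 17 can be taken to consist of the two points
$$(-2,\ 2,\ 1,\ 2,\ -2,\ -1),\qquad(-2,\ 2,\ -1,\ 2,\ -2,\ 1)$$
and their images under cyclic shifts of the first five coordinates. Near eight of these points, the map is the cyclic shift. Near the other two, it is the shift followed by the exchange of the two entries of modulus close to $1$.

At any time, four of the first five agents store a digit modulo $5$. The remaining one stores a binary digit together with agent $6$. This reuse of an agent is the source of the growth rate $5^{1/4}$.

**Example 20.** Differentiability cannot be replaced by Lipschitz continuity, as the standard min-max construction shows (see [7]). Let $p\in\{5,6\}$, and let $E_k$, $k\in\mathbb Z_p$, be distinct two-element subsets of $\{1,2,3,4\}$. The rules
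$$f_i(x)=\max_{k:\ i\in E_{k+1}}\ \min_{j\in E_k}x_j$$
are order-preserving, homogeneous and Lipschitz. They send $\mathbf1+\mathbf1_{E_k}$ to $\mathbf1+\mathbf1_{E_{k+1}}$, where $\mathbf 1_E$ is the indicator vector of $E$. So four agents oscillate with period $p$. Since $\nu(5)=\nu(6)=5$, no admissible map on $\mathbb R^4_+$ has either period.

**Example 21.** Consider an admissible MAS on $\mathbb R^n_{\ge0}$, of any size $n\ge3$, with at most three undamped agents. By Theorem 7, the possible periods are $1,2,3,4$ and $6$. By Lemma 3, the sampled sequence $x(12k)$ converges along every bounded trajectory. If one point of a periodic orbit lies in $\mathbb R^n_+$, then so does the whole orbit, and $f$ maps $\mathbb R^n_+$ into itself. Theorem 5 then shows that the periods $4$ and $6$ occur only on the boundary.

## 6 Conclusions and future works

We have determined all periods of differentiable, order-preserving and sub-homogeneous MASs with at most $m$ undamped agents, on the open and on the closed orthant. On the open orthant they are the integers of cost at most $m$, and the largest is of order $5^{m/4}$. Boundary orbits increase the maximum by a sub-exponential factor. Requiring $C^\infty$ rules removes none of these periods, whereas by [11] analyticity rules out exponential growth on the open orthant.

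Our constructions allow every undamped agent to use the states of all the others. It remains open which periods survive when the interaction graph is prescribed or has bounded degree.
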